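# Global Iteration Complexity of λ-Policy Iteration for Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yang, Kiumarsi, Modares, and Xu proved that λ-policy iteration (λ-PI) solves the discrete-time linear quadratic regulation (LQR) problem when the initial matrix satisfies a Riccati inequality. Their theorem gives no rate. This article determines where the unmodified algorithm converges and bounds its iteration count. For stabilizable and detectable problems, it converges to the optimum $P^*$ from a positive semidefinite matrix if and only if its first step is well defined. For a state weight $Q\succ0$, let $H$ be the least number with $P^*\preceq HQ$, and let $H_\lambda=\lambda+(1-\lambda)H$. Under the Riccati inequality, $4n^2\log U_0+H_\lambda\log(U_0/\delta)$ iterations give relative accuracy $\delta$, where $n$ is the state dimension and $P_0\preceq U_0P^*$. For controllable systems, a bound linear in $H_\lambda$ holds from every start at which the algorithm is defined, up to a factor polynomial in $n$, $1/\lambda$, and the logarithms of two cost ratios. A scalar example shows that the linear dependence on $H_\lambda$ is optimal. For controllable systems with $Q\succ0$, an adaptive choice of λ gives a count polynomial in $n$ and the logarithm of a deadbeat cost ratio, plus $\log_2\log_2(1/\delta)$, from every $P_0\succeq Q$.**

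***Index Terms*— Algebraic Riccati equation (ARE), iteration complexity, λ-policy iteration, optimal control.**

## I. Introduction

VALUE iteration (VI) and policy iteration (PI) are the two basic recursions of adaptive dynamic programming. For the LQR problem, VI can start from any positive semidefinite matrix, but it is slow when the optimal closed loop is lightly damped. PI is locally quadratic [2], but it needs a stabilizing gain. The λ-PI algorithm of Bertsekas and Ioffe [3] interpolates between them. Yang *et al.* [1] carried it over to the LQR problem and proved monotone convergence from initial matrices that satisfy a Riccati inequality. Under detectability, that inequality already forces the first gain to be stabilizing. Their comparison with VI concerns one step and does not quantify the improvement.

Several methods relax the initial condition by changing the algorithm. They include modified λ-PI [5], modified general PI [6], and bias-PI [7], whose global variants use boundedness tests and parameter adjustments (see the discussion in [8]). Others first search for a stabilizing gain, through a finite-horizon problem [8], scaling [9], VI [10], or discount annealing [11]. The bound on the number of annealing rounds in [11] is polynomial in the optimal cost.

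Exponential convergence of VI and PI is studied in [12], and the VI factor $1-1/H$ is familiar from relaxed dynamic programming [13]. For a finite Markov decision process with discount $\alpha$, λ-PI contracts by $\alpha(1-\lambda)/(1-\alpha\lambda)$ after an optimal policy has been found [3], whereas the global bounds in [4] have the VI rate $\alpha$. To the author's knowledge, a global speedup of order $1/(1-\lambda)$ has not been proved for the LQR problem, even from a stabilizing start.

This article strengthens [1, Th. 2] in four ways.

1) For stabilizable and detectable problems, the Riccati inequality is replaced by a necessary and sufficient condition (Theorem 1).
2) For $Q\succ0$ and the initial condition of [1], the error decays at the accelerated rate $e^{-1/H_\lambda}$ after an explicit delay that does not depend on λ (Theorem 2).
3) For $Q\succ0$ and controllable systems, an iteration bound linear in $H_\lambda$ holds on the whole domain of the algorithm, including starts with a destabilizing gain (Theorem 3). This is the main result. Its dependence on $H_\lambda$ is optimal (Proposition 1).
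4) Under the same system assumptions, an adaptive λ makes the count polylogarithmic in the cost scale, without a stabilizing initial gain (Theorem 4).

Section II states the problem. Section III treats constant λ, and Section IV discusses the choice of λ and the use of data. Section V gives examples, and Section VI concludes.

*Notations:* $P[x]=x^{\mathrm H}Px$, $\langle X,P\rangle=\operatorname{tr}(XP)$, $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms without a base are natural. The constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

Consider the system and stage cost

$$x_{k+1}=Ax_k+Bu_k,\qquad r(x,u)=Q[x]+R[u] \tag{1}$$

with $x_k\in\mathbb R^n$, $Q\succeq0$, and $R\succ0$.

*Assumption 1:* $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. □

Assumption 1 holds throughout. Some results use the following stronger condition.

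*Assumption 2:* $(A,B)$ is controllable and $Q\succ0$. □

### A. Bellman Operator and Riccati Operator

For a gain $K$, let

$$A_K=A+BK,\quad C_K=Q+K^{\mathrm T}RK,\quad \mathcal L_K(X)=A_K^{\mathrm T}XA_K,\quad \mathcal B_K(P)=C_K+\mathcal L_K(P).$$

For $P\succeq0$, let $G_P=R+B^{\mathrm T}PB$, $K_P=-G_P^{-1}B^{\mathrm T}PA$, and $\mathcal R(P)=\mathcal B_{K_P}(P)$. Completing the square gives

$$r(x,u)+P[Ax+Bu]=\mathcal R(P)[x]+G_P[u-K_Px]. \tag{2}$$

Hence $\mathcal R(P)\preceq\mathcal B_K(P)$ for all $K$. Both operators are monotone, and for $c\ge1$ they satisfy $\mathcal R(cP)\preceq c\mathcal R(P)$ and $\mathcal B_K(cP)\preceq c\mathcal B_K(P)$.

Under Assumption 1, the ARE $P=\mathcal R(P)$ has exactly one positive semidefinite solution $P^*$, and $K^*=K_{P^*}$ is stabilizing [14].

If $(A,B)$ is controllable, let $\bar P[x]$ be the least cost of steering $x$ to the origin in $n$ steps. Since $\mathcal R^n(P)$ is the optimal $n$-step cost with terminal weight $P$,

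$$\mathcal R^n(P)\preceq\bar P\qquad\text{for all }P\succeq0. \tag{3}$$

*Definition 1 (Cost Ratios):* For $Q\succ0$, let

$$H=\min\{c:P^*\preceq cQ\},\qquad H_\lambda=\lambda+(1-\lambda)H,\qquad U(P)=\min\{c\ge1:P\preceq cP^*\}.$$

Under Assumption 2, let $D=\min\{c:\bar P\preceq cQ\}$. Then $1\le H_\lambda\le H\le D$. □

### B. Weighted Bellman Operator

For $\lambda\in(0,1)$, put $\mathcal S_K=\sum_{t\ge0}\lambda^t\mathcal L_K^t$ and $\mathcal M_K=(1-\lambda)\mathcal L_K\mathcal S_K$. When $\lambda\rho(A_K)^2<1$, these are order-preserving linear maps, and the weighted Bellman operator of [1] is

$$\mathcal B_K^\lambda(P)=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\mathcal B_K^j(P)=\mathcal S_K(C_K)+\mathcal M_K(P). \tag{4}$$

Its value $P^+$ is the unique solution of

$$P^+=\mathcal B_K\big(\lambda P^++(1-\lambda)P\big). \tag{5}$$

For $\lambda=1$ and stabilizing $K$, (5) is the policy evaluation step of PI.

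**Algorithm 1** λ-PI [1]

1. Choose $P_0\succeq0$ and set $i=0$.
2. (Policy Update) Set $K_{i+1}=K_{P_i}$.
3. (Value Update) Set $P_{i+1}=\mathcal B^\lambda_{K_{i+1}}(P_i)$, increase $i$, and return to step 2.

The initial condition required in [1, Th. 2] is

$$\mathcal R(P_0)\preceq P_0. \tag{6}$$

*Definition 2 (Feasibility):* A matrix $P\succeq0$ is *feasible* if $\lambda\rho(A_{K_P})^2<1$. □

For example, $P_0=0$ is feasible whenever $\lambda\rho(A)^2<1$, even if $A$ is unstable.

For a single step, write $K=K_P$, $P^+=\mathcal B_K^\lambda(P)$, and $E=\mathcal R(P)-P$. Rearranging (5) gives

$$P^+-P=\mathcal S_K(E),\qquad \mathcal R(P^+)-P^+\preceq\mathcal B_K(P^+)-P^+=\mathcal M_K(E). \tag{7}$$

## III. λ-PI Algorithm: Convergence and Complexity

### A. Domain of Convergence

The first lemma concerns well-posedness only. The idea of requiring stability of a discounted or shifted closed loop is not new (see [7], [9], and [11]).

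*Lemma 1 (Well-Posedness):* Let $P\succeq0$ and $K=K_P$.

1) If $P$ is not feasible, the series in (4) diverges and (5) has no positive semidefinite solution.
2) If $\lambda\mathcal R(P)\preceq P$, then $P$ is feasible.
3) If $P$ is feasible, then $\lambda\mathcal R(P^+)\preceq P^+-(1-\lambda)Q$. In particular, $P^+$ is feasible.

*Proof:* Suppose $A_Kx=zx$ with $x\ne0$ and $\lambda|z|^2\ge1$. Then $C_K[x]>0$, since otherwise $Kx=0$ and $Qx=0$, contrary to detectability. Thus $\sum_t\lambda^t\mathcal L_K^t(C_K)[x]=\infty$.

A solution $P^+\succeq0$ of (5) would satisfy $P^+[x]\ge C_K[x]+P^+[x]$. Likewise, $\lambda\mathcal R(P)\preceq P$ would give $P[x]\ge\lambda C_K[x]+P[x]$. Both are impossible, which proves 1) and 2).

Statement 3) follows from $P^+=\lambda\mathcal B_K(P^+)+(1-\lambda)\mathcal B_K(P)$. ■

Without (6), the iterates may grow. To measure the growth, associate with each $\gamma\in[1,1/\lambda)$ the numbers

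$$\kappa=\frac{1-\lambda}{1-\lambda\gamma},\qquad\beta=\gamma\kappa. \tag{8}$$

Both are increasing in $\gamma$ and equal one at $\gamma=1$. They satisfy

$$\kappa=1-\lambda+\lambda\beta,\qquad\frac1\gamma=\lambda+\frac{1-\lambda}{\beta},\qquad\beta-1=\frac{\gamma-1}{1-\lambda\gamma}.$$

*Lemma 2 (Growth Factor):* Let $P\succeq0$ and $\gamma\in[1,1/\lambda)$ satisfy $\Gamma:=\gamma P-\mathcal R(P)\succeq0$. Then $P$ is feasible, and with $N=\beta P-P^+$,

$$P^+\preceq\kappa\mathcal R(P)\preceq\beta P, \tag{9}$$

$$N-\lambda\mathcal L_K(N)=\kappa\Gamma+(\kappa-1)C_K, \tag{10}$$

$$\gamma P^+-\mathcal R(P^+)\succeq(\gamma-1)\mathcal S_K(C_K)+\mathcal M_K(\Gamma), \tag{11}$$

$$\gamma P^+-\mathcal R(P^+)\succeq(1-\lambda\gamma)\mathcal L_K(N). \tag{12}$$

*Proof:* Feasibility follows from Lemma 1. By induction, $\mathcal B_K^j(P)\preceq\gamma^{j-1}\mathcal R(P)$, and summing in (4) gives (9).

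By (5), the left side of (10) equals $\beta P-C_K-\kappa\mathcal L_K(P)$, which equals the right side.

By (4) and (7), $\gamma P^+-\mathcal B_K(P^+)$ equals the right side of (11). By (5), it also equals $(\gamma-1)C_K+(1-\lambda\gamma)\mathcal L_K(N)$. Since $\mathcal R(P^+)\preceq\mathcal B_K(P^+)$, (11) and (12) follow. ■

Let $\gamma_i$ be the least $\gamma\ge1$ with $\mathcal R(P_i)\preceq\gamma P_i$. Once $\lambda\gamma_i<1$, define $\kappa_i$ and $\beta_i$ by (8). By (11), all three sequences are nonincreasing from then on. For controllable systems, (3) and (9) then give

$$P_{i+n}\preceq\kappa_i^n\bar P\preceq\beta_i^n\bar P. \tag{13}$$

*Theorem 1 (Domain of Convergence):* Let Assumption 1 hold, $\lambda\in(0,1)$, and $P_0\succeq0$. Algorithm 1 is well defined and $P_i\to P^*$ if and only if $P_0$ is feasible.

*Proof:* Lemma 1 gives necessity and well-posedness. Let $P_0$ be feasible.

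First, we show that $\lambda\gamma_2<1$. Since $\lambda\mathcal R(P_1)\preceq P_1$, the kernel of $P_1$ is $A_{K_2}$-invariant and lies in the kernel of $C_{K_2}$. By (4), it lies in the kernel of $P_2$. Hence $P_2\preceq\beta P_1$ for some finite $\beta\ge1$. Define $\gamma<1/\lambda$ by $1/\gamma=\lambda+(1-\lambda)/\beta$. Then $\lambda P_2+(1-\lambda)P_1\succeq P_2/\gamma$, so (5) gives $\gamma P_2\succeq\mathcal R(P_2)$.

Second, suppose that $(A,B)$ is controllable. The iterates are bounded by (13). We use detectability in the manner of [15]. Choose $L$ so that $A+LQ^{1/2}$ is Schur stable, and write

$$Ax+Bu=(A+LQ^{1/2})x+(Bu-LQ^{1/2}x).$$

The squared norm of the last term is at most a multiple of $r(x,u)$. By Young's inequality, a small multiple $\Xi\succ0$ of a Lyapunov matrix for $A+LQ^{1/2}$ therefore satisfies

$$C_K+\Xi-\mathcal L_K(\Xi)\succeq aI\quad\text{for all }K$$

with some $a>0$. Put $Z_i=P_i+\Xi$. Applying $\mathcal S_{K_{i+1}}$ and using (4) gives

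$$Z_{i+1}\succeq\mathcal M_{K_{i+1}}(Z_i)+a\mathcal S_{K_{i+1}}(I).$$

Since $Z_i$ is bounded, $\mathcal S_{K_{i+1}}(I)$ is bounded and $\mathcal M_{K_{i+1}}(Z_i)\preceq\vartheta Z_{i+1}$ for some fixed $\vartheta<1$. Now (7) yields $\mathcal R(P_i)-P_i\preceq c\vartheta^iZ_i$, and then $P_{i+1}-P_i\preceq c'\vartheta^iI$, for constants $c,c'$.

The sequence $P_i-c'\sum_{k<i}\vartheta^kI$ is thus nonincreasing and bounded below, so $P_i$ converges. By (5), its limit solves the ARE and equals $P^*$.

Third, consider a stabilizable pair. If $B=0$, then $K_i=K^*$ for all $i$. Otherwise, let the orthonormal columns of $\Pi$ span the controllable subspace, so that $A\Pi=\Pi A_c$ and $B=\Pi B_c$. Then $A_{K_{i+1}}\Pi=\Pi F_i$, where $F_i=A_c+B_cK_{i+1}\Pi$.

The matrices $P_i^c=\Pi^{\mathrm T}P_i\Pi$ form a λ-PI sequence for the controllable and detectable problem $(A_c,B_c,\Pi^{\mathrm T}Q\Pi,R)$. By the second step, $P_i^c$ converges and $F_i$ tends to a Schur stable matrix $F_*$.

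Write $A_*=A_{K^*}$. The relation $RK_P+B^{\mathrm T}PA_{K_P}=0$ gives

$$K_P-K^*=-G_P^{-1}B^{\mathrm T}(P-P^*)A_*,\qquad\mathcal R(P)-P^*=A_{K_P}^{\mathrm T}(P-P^*)A_*.$$

With $W_i=\Pi^{\mathrm T}(P_i-P^*)$, (5) therefore implies

$$W_{i+1}=F_i^{\mathrm T}\big(\lambda W_{i+1}+(1-\lambda)W_i\big)A_*-\lambda F_i^{\mathrm T}(P^c_{i+1}-P^c_i)B_cG_{P_i}^{-1}B_c^{\mathrm T}W_iA_*.$$

This is a linear recursion in $W_i$. Its transition map tends to $(1-\lambda)(I-\lambda\mathcal J)^{-1}\mathcal J$, where $\mathcal J(W)=F_*^{\mathrm T}WA_*$. The limit has spectral radius below one, because $(1-\lambda)|z|<|1-\lambda z|$ for $|z|<1$. Thus $W_i\to0$ and $K_i\to K^*$.

Finally, (4) is an affine recursion in $P_i$ whose coefficients converge. The limiting map has fixed point $P^*$ and satisfies $\rho(\mathcal M_{K^*})<1$. Hence $P_i\to P^*$. ■

### B. Comparison With the Optimal Policy

From now on, $Q\succ0$ and $U_i=U(P_i)$.

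*Lemma 3 (Effective Horizon):* If $\lambda\rho(A_K)^2<1$, then

$$\mathcal S_K(C_K)\succeq P^*/H_\lambda. \tag{14}$$

Moreover, $\mathcal M_{K^*}(P^*)\preceq(1-1/H_\lambda)P^*$, and every λ-PI sequence satisfies $P_i\succeq[1-(1-1/H_\lambda)^i]P^*$.

*Proof:* One has

$$H_\lambda C_K+\lambda\mathcal L_K(P^*)=\lambda\mathcal B_K(P^*)+(1-\lambda)HC_K\succeq P^*.$$

Applying $\mathcal S_K$ gives (14). The second claim follows from $P^*=\mathcal S_{K^*}(C_{K^*})+\mathcal M_{K^*}(P^*)$.

For the third, note that $\mathcal B_K^\lambda(P^*)\succeq P^*$. If $P\succeq(1-c)P^*$ with $c\in[0,1]$, then

$$P^+\succeq(1-c)\mathcal B_K^\lambda(P^*)+c\,\mathcal S_K(C_K)\succeq(1-c+c/H_\lambda)P^*.$$

Induction from $c=1$ finishes the proof. ■

Thus the weighted operator of the *optimal* gain contracts at the accelerated rate. The next lemma shows that the actual step does almost as well, unless $\beta$ or the decrease of $\log\det P$ is large.

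*Lemma 4 (Determinant Comparison):* In the setting of Lemma 2, with $Q\succ0$, let

$$d=\log\det(\beta P)-\log\det P^+\ge0,\qquad\eta=\min\{1,\ 4nd+\log\beta\}.$$

Then

$$P^+\preceq(1-\eta)\mathcal B^\lambda_{K^*}(P)+\eta\beta P. \tag{15}$$

Consequently, with $U=U(P)$,

$$U(P^+)\le U-\frac{1-\eta}{H_\lambda}(U-1)+\eta(\beta-1)U. \tag{16}$$

*Proof:* Both $P$ and $P^+$ are positive definite. If $\eta=1$, (15) follows from (9), so assume $\eta<1$.

Let $(x_t,u_t)$ be the trajectory of $K^*$ from $x$. Put $v_t=u_t-Kx_t$ and $\|v\|^2=\sum_t\lambda^tG_P[v_t]$. On state–input sequences, define the seminorm

$$|(x,u)|^2=\sum_{t\ge0}\lambda^t\big\{\kappa\Gamma[x_t]+(\kappa-1)r(x_t,u_t)\big\}.$$

By (4), $\mathcal B^\lambda_{K^*}(P)[x]=\sum_t\lambda^t\{r(x_t,u_t)+(1-\lambda)P[x_{t+1}]\}$. Also, $P[x]=\sum_t\lambda^t(P[x_t]-\lambda P[x_{t+1}])$. Together with (2) and $\kappa=1-\lambda+\lambda\beta$, these give

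$$\beta P[x]-\mathcal B^\lambda_{K^*}(P)[x]=|(x,u)|^2-\kappa\|v\|^2. \tag{17}$$

Split $(x,u)=(y,Ky)+(w,Kw+v)$, where $y_t=A_K^tx$, $w_0=0$, and $w_{t+1}=A_Kw_t+Bv_t$. By (10), $|(y,Ky)|^2=N[x]$.

It remains to bound the forced response $w$. For any input $v$, (2) gives

$$r(w_t,Kw_t+v_t)+P[w_{t+1}]\le\gamma P[w_t]+G_P[v_t]. \tag{18}$$

Since $w_0=0$ and $\lambda\gamma\le1$, summation with weights $\lambda^t$ yields

$$\sum_t\lambda^tr(w_t,Kw_t+v_t)\le\|v\|^2.$$

Next, put $F=\sqrt\lambda A_K$, $\hat B=\sqrt\lambda BG_P^{-1/2}$, $\hat w_t=\lambda^{t/2}w_t$, and $\hat v_t=\lambda^{t/2}G_P^{1/2}v_t$. Then $\hat w_{t+1}=F\hat w_t+\hat B\hat v_t$. By (18),

$$\gamma P[\hat w_t]\le\sum_{k<t}|\hat v_k|^2$$

for every input. Hence the Gramian $\sum_kF^k\hat B\hat B^{\mathrm T}(F^k)^{\mathrm T}$ is at most $P^{-1}/\gamma$.

Let $f_k=\|P^{1/2}F^k\hat B\|_F$ and $g_k=\|\Gamma^{1/2}F^kP^{-1/2}\|_F$. The Gramian bound and (10) give

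$$\sum_kf_k^2\le\frac n\gamma,\qquad\sum_kg_k^2=\langle P^{-1},\mathcal S_K(\Gamma)\rangle\le\frac{\langle P^{-1},N\rangle}{\kappa}.$$

We now use a form of the Hankel bound on impulse responses of Boyd and Doyle [16]. Since $\|\Gamma^{1/2}F^t\hat B\|\le g_{\lceil t/2\rceil}f_{\lfloor t/2\rfloor}$, the Cauchy–Schwarz inequality over even and odd $t$ gives

$$\Big(\sum_t\|\Gamma^{1/2}F^t\hat B\|\Big)^2\le\frac{4n}{\beta}\langle P^{-1},N\rangle=4n\operatorname{tr}\big(I-(\beta P)^{-1}P^+\big)\le4nd.$$

The last step uses $1-z\le-\log z$. Young's convolution inequality now gives $\sum_t\lambda^t\Gamma[w_t]\le4nd\|v\|^2$. Since $1-1/\kappa\le\log\beta$, we obtain $|(w,Kw+v)|^2\le\kappa\eta\|v\|^2$.

The right side of (17) is therefore at most

$$\big(\sqrt{N[x]}+\sqrt{\kappa\eta}\,\|v\|\big)^2-\kappa\|v\|^2\le\frac{N[x]}{1-\eta}.$$

This is (15). By Lemma 3, $\mathcal B^\lambda_{K^*}(P)\preceq[U-(U-1)/H_\lambda]P^*$, which gives (16). ■

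When $\gamma=1$, the gain $K$ is stabilizing and one may let $\lambda\to1$. Thus (9), (11), and (16) also hold for PI, with $\kappa=\beta=H_\lambda=1$ and $\mathcal M_K=0$. Below, $d_j$ and $\eta_j$ refer to the step from $P_j$ with $\gamma=\gamma_j$.

*Theorem 2 (Complexity Under the Riccati Inequality):* Let $(A,B)$ be stabilizable, $Q\succ0$, and $\lambda\in(0,1]$. If $P_0\succeq0$ satisfies (6), then

$$0\preceq P_i-P^*\preceq(U_0-1)\exp\Big(-\frac{i-4n^2\log U_0}{H_\lambda}\Big)P^*. \tag{19}$$

In particular, $P_i\preceq(1+\delta)P^*$ for $i\ge4n^2\log U_0+H_\lambda\log(U_0/\delta)$.

*Proof:* Here $\gamma_j=\beta_j=1$ for all $j$. The sequence is nonincreasing by (9), and its limit solves the ARE. Hence $P_j\succeq P^*$ and

$$\sum_j\eta_j\le4n(\log\det P_0-\log\det P^*)\le4n^2\log U_0.$$

By (16), $U_{j+1}-1\le e^{-(1-\eta_j)/H_\lambda}(U_j-1)$. Multiplying these inequalities gives (19). ■

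### C. Complexity From an Arbitrary Feasible Matrix

Lemma 4 is useful only when $\beta_i$ is close to one. The next lemma shows that $\beta_i$ cannot stay away from one for long. If it did, the iterates would grow geometrically in some fixed direction, contrary to (13).

*Lemma 5 (Decay of the Growth Factor):* Let Assumption 2 hold, and let an iterate $P_i\succeq Q$ of Algorithm 1 satisfy $\lambda\gamma_i<1$ and $\beta_i>1$. Define

$$\tau=n+\Big\lceil\frac{\log(4D)}{\log\beta_i}\Big\rceil,\quad\omega=\sqrt n\,\tau,\quad s=\frac1{40\,\omega\log(e\omega)},\quad J=\Big\lceil\frac{8n}{\lambda\gamma_i}\Big\rceil\tau^2. \tag{20}$$

Then $\beta_{i+J}\le\beta_i/(1+s)$.

*Proof:* The proof is given in the Appendix. ■

*Theorem 3 (Global Complexity of λ-PI):* Let Assumption 2 hold, let $\lambda\in(0,1)$, and let $P_0\succeq0$ be feasible. Put $V=\min\{c:P_1\preceq cQ\}$ and $\ell=n+\log(4DV/\lambda)$. There is an absolute constant $c_0$ such that, for every $\delta\in(0,1)$,

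$$(1-\delta)P^*\preceq P_i\preceq(1+\delta)P^*\qquad\text{whenever}\qquad i\ge H_\lambda\Big(\frac{c_0n^6\ell^5}{\lambda}+4\log\frac1\delta\Big). \tag{21}$$

*Proof:* The lower bound follows from Lemma 3. For the upper bound, write $h=H_\lambda$, $b_j=\beta_j-1$, and $b_*=1/(20n^2\sqrt h)$. Note that $\log h\le\ell$ and that $P_j\succeq Q$ for $j\ge1$.

First, we bound the time until $b_j\le b_*$. Lemma 1 gives $1-\lambda\gamma_1\ge(1-\lambda)/V$. Hence $\beta_1\le V/\lambda$ and $\log\beta_1\le\ell$.

Apply Lemma 5 repeatedly while $b_j>b_*$. Let $\zeta=\log\beta_j$ at the start of an application, and let $\bar\zeta=\min\{1,\zeta\}\ge b_*/2$. Then $\tau=O(\ell/\bar\zeta)$ and $\log(e\omega)=O(\ell)$. The application lasts $O(n\ell^2/(\lambda\bar\zeta^2))$ steps. It lowers $\zeta$ by at least $s/2$, where $1/s=O(\sqrt n\,\ell^2/\bar\zeta)$.

The range $\zeta>1$ thus takes $O(n^{3/2}\ell^5/\lambda)$ steps. Each range $2^{-k-1}<\zeta\le2^{-k}$ takes $O(n^{3/2}\ell^44^k/\lambda)$ steps. Sum over the $k\ge0$ with $2^{-k}\ge b_*/2$, and add $n$ further steps. This gives an index $j_1=O(n^6\ell^5h/\lambda)$ with $b_j\le b_*$ for all $j\ge j_1-n$. By (13), $U_{j_1}\le(1+b_*)^nD\le2D$.

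Second, we show that $U_j$ soon stays below four. For $a\ge j_1$ and $T\ge0$, put $\sigma=\sum_{j=a}^{a+T-1}\eta_j$. The determinants telescope, and $P_{a+T}\succeq P^*/h$ by (14). Therefore

$$\sigma\le5n^2\sum_{j=a}^{a+T-1}b_j+4n^2\log(hU_a). \tag{22}$$

Let $T'=T-\sigma\ge0$. Since $5n^2b_*=1/(4\sqrt h)\le1/4$, (22) implies

$$\sigma\le\frac{T'}{3\sqrt h}+\frac{16}{3}n^2\log(hU_a).$$

Suppose that $U_j\ge2$ for $a\le j<a+T$. Then (16) gives $U_{j+1}/U_j\le1-(1-\eta_j)/(2h)+\eta_jb_*$, so

$$0\le\log U_{a+T}\le\log U_a-\frac{T'}{2h}+b_*\sigma\le\log U_a+\frac{4\log(hU_a)}{15\sqrt h}-\frac{T'}{3h}. \tag{23}$$

For $a=j_1$, this forces $T'=O(h\ell)$ and hence $T=O((h+n^2)\ell)$. Thus $U_{j_2}<2$ for some $j_2$ with $0\le j_2-j_1=O((h+n^2)\ell)$.

Any later run of indices with $U_j\ge2$ begins at some $a$ with $U_a\le2(1+b_*)\le2.1$. Both $\log2.1$ and $(\log h)/\sqrt h$ are less than $0.75$. So (23) gives $\log U_j\le1.15<\log4$ throughout the run. Hence $U_j\le4$ for all $j\ge j_2$.

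Third, let $j\ge j_2$. By (14), $\mathcal S_{K_{j+1}}(C_{K_{j+1}})\succeq P_{j+1}/(4h)$. Then (11) gives

$$\gamma_{j+1}-1\le\Big(1-\frac1{4h}\Big)(\gamma_j-1),\qquad\text{and hence}\qquad b_{j+1}\le\Big(1-\frac1{4h}\Big)b_j.$$

By (22), $\sigma_\infty:=\sum_{j\ge j_2}\eta_j\le\sqrt h+4n^2\log(2h)$. Also, (16) gives

$$U_{j+1}-1\le e^{-(1-\eta_j)/h}(U_j-1)+4b_j.$$

Unrolling this recursion yields

$$U_{j_2+T}-1\le e^{\sigma_\infty/h}\Big(e^{-T/h}+4b_*\sum_{k=0}^{T-1}e^{-(T-1-k)/h-k/(4h)}\Big)\le2h\exp\Big(\frac{\sigma_\infty}{h}-\frac{T-1}{4h}\Big).$$

The last step uses $\sum_{k\ge0}e^{-3k/(4h)}\le7h/3$. The right side is at most $\delta$ when $T\ge1+4\sigma_\infty+4h\log(2h/\delta)$. Adding $j_2$ proves (21). ■

*Remark 1:* Choosing $\lambda=1-1/k$ gives $H_\lambda\le1+H/k$, whereas VI can need order $H\log(1/\delta)$ steps (Proposition 1). Theorem 3 shows that this reduction survives the transient from a destabilizing gain, up to the displayed factors. The ratios $D$ and $V$ may be very large, but they enter only through logarithms. The exponents of $n$ and $\ell$ have not been optimized. □

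## IV. λ-PI Algorithm: Parameter Selection and Implementation

### A. Adaptive Choice of λ

Feasibility may force a small λ at the start. As $\gamma_i$ decreases, larger values become safe. Algorithm 2 uses this fact. It needs no knowledge of $H$ or $D$, since $\gamma_i$ is the larger of one and the largest eigenvalue of $P_i^{-1}\mathcal R(P_i)$.

An adaptive balance between VI and PI was proposed in [17]. Choosing a shift from an eigenvalue bound of this kind goes back to Noda [18].

**Algorithm 2** λ-PI With Adaptive Parameter

1. Choose any $P_0\succeq Q$. Set $i=0$ and $\varepsilon=\infty$.
2. (Policy Update) Compute $K_{i+1}=K_{P_i}$ and $\gamma_i$.
3. (Parameter Update) If $\mathcal R(P_i)\preceq P_i+Q/2$, set $\lambda=1$. Otherwise, if $\gamma_i-1\le\varepsilon/2$, set $\varepsilon=\gamma_i-1$ and $\lambda=1/(1+2\varepsilon)$. In the remaining case, keep λ.
4. (Value Update) Solve (5) for $P_{i+1}$, increase $i$, and return to step 2.

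*Theorem 4 (Complexity With Adaptive Parameter):* Let Assumption 2 hold and put $\ell_0=n+\log(4D)$. Algorithm 2 is well defined for every $P_0\succeq Q$. There is an absolute constant $c_1$ such that, for $\delta\in(0,1/4]$, the gain $K_{i+1}$ is stabilizing and $P^*\preceq P_i\preceq(1+\delta)P^*$ whenever

$$i\ge c_1n^{3/2}\ell_0^4\log\ell_0+\log_2\log_2(1/\delta).$$

*Proof:* Before the first test in step 3 succeeds, (11) and induction give $\varepsilon/2<\gamma_i-1\le\varepsilon$ at every value update. Hence

$$\frac14<\lambda\gamma_i<1,\qquad\kappa_i=\frac{2\varepsilon}{2\varepsilon-(\gamma_i-1)}\in\Big(\frac43,2\Big].$$

These steps are well defined, and $P_{i+1}\preceq2\mathcal R(P_i)$.

When the test succeeds, $K=K_{i+1}$ satisfies $\mathcal B_K(2P_i)\preceq2P_i$. Thus $K$ is stabilizing, and its cost matrix satisfies $P_{i+1}\preceq\mathcal B_K(2P_i)\preceq2\mathcal R(P_i)$. This matrix also satisfies (6), so all later steps are PI steps with stabilizing gains.

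Therefore $P_{i+1}\preceq2\mathcal R(P_i)$ at every step. By (3), both $P_i$ and $\mathcal R(P_i)$ are at most $2^nDQ$ for $i\ge n$. For such $i$, one has $\gamma_i\le2^nD$, and the test succeeds once $\gamma_i-1\le1/(2^{n+1}D)$. Each reset at least halves $\varepsilon$, so there are $O(\ell_0)$ resets after step $n$.

Between resets, λ is constant and $\beta_i$ lies in $(\frac43(1+\varepsilon/2),\,2(1+\varepsilon)]$. The ratio of these endpoints is less than three. Lemma 5 applies with $\tau=O(\ell_0)$, $J=O(n\ell_0^2)$, and $1/s=O(\sqrt n\,\ell_0\log\ell_0)$. Each such interval therefore has length $O(n^{3/2}\ell_0^3\log\ell_0)$.

After $O(n^{3/2}\ell_0^4\log\ell_0)$ steps, the algorithm is thus PI from a matrix satisfying (6) with $U_i\le2^nD$. By Theorem 2, another $O(n^2\ell_0)$ steps give $U_i-1\le1/(8n^2)$. Finally, $d_i\le n\log U_i$, so (16) gives

$$4n^2(U_{i+1}-1)\le\big[4n^2(U_i-1)\big]^2.$$

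A further $\lceil\log_2\log_2(1/\delta)\rceil$ steps suffice. ■

*Remark 2:* Doubling algorithms [19] also solve the ARE in a number of steps logarithmic in the horizon, by repeatedly composing the system with itself. Theorem 4 concerns an iteration that evaluates one feedback gain per step. It is not a claim of lower arithmetic cost than doubling. □

### B. Off-Policy Implementation

Let the columns of $Z$ be recorded pairs $(x_k,u_k)$ from (1), and let the columns of $X_+$ be the corresponding next states. If $Z$ has full row rank, then $X_+Z^\dagger=[A\ \ B]$, a standard data-based representation [20]. Every operation in Algorithms 1 and 2 can then be carried out from this one batch, whatever behavior policy and probing input produced it. Theorems 1–4 apply unchanged. Process and measurement noise are not covered.

## V. Example Study

The first example shows that the dependence on $H_\lambda$ in Theorems 2 and 3 is optimal.

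*Proposition 1 (Lower Bound):* Let $H\ge2$, $A=B=Q=1$, $R=H(H-1)$, and $P_0=2H$. Then $P^*=H$, $D\le H^2$, and (6) holds. For every $\lambda\in[0,1)$, where $\lambda=0$ means VI, relative accuracy $\delta\in(0,1)$ requires

$$i\ge\frac{H_\lambda-1}{8}\log\frac1\delta.$$

*Proof:* The ARE reads $P^2=R+P$, so $P^*=H$. Also, $D=1+R$ and $\mathcal R(2P^*)\preceq2P^*$. Thus $H\le P_i\le2H$, and

$$a_i:=A_{K_{i+1}}=\frac{R}{R+P_i}\ge\frac{H-1}{H+1}.$$

Since $\mathcal B_K^\lambda(P^*)\ge P^*$, (4) gives

$$P_{i+1}-P^*\ge\frac{(1-\lambda)a_i^2}{1-\lambda a_i^2}(P_i-P^*).$$

The reciprocal of this factor is

$$1+\frac{1-a_i^2}{(1-\lambda)a_i^2}\le1+\frac{4H}{(1-\lambda)(H-1)^2}\le1+\frac8{H_\lambda-1}.$$

Hence $P_i/P^*-1\ge e^{-8i/(H_\lambda-1)}$. ■

The second example is the simulation in [1, Sec. V]. It uses $P_0=Q=I$, $R=1$, and

$$A=\begin{bmatrix}0.9065&0.0816&-0.0005\\0.0743&0.9012&-0.0007\\0&0&0.1327\end{bmatrix},\qquad B=\begin{bmatrix}-0.0027\\-0.0068\\1\end{bmatrix}.$$

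Here $\mathcal R(I)-I=A^{\mathrm T}(I+BB^{\mathrm T})^{-1}A\succ0$, so (6) fails and [1, Th. 2] does not apply. All absolute row and column sums of $A$ are below $0.99$. Thus $A_{K_1}=(I+BB^{\mathrm T})^{-1}A$ has spectral norm below one, and $P_0$ is feasible for every $\lambda\in(0,1)$. Theorem 1 proves the convergence observed in that experiment.

## VI. Conclusion

For stabilizable and detectable LQR problems, λ-PI converges whenever its first step exists. For $Q\succ0$, its worst case iteration count is governed by $H_\lambda=\lambda+(1-\lambda)H$. This was proved with explicit constants under the Riccati inequality, and from every feasible start for controllable systems, up to the factors in (21). In the controllable case, adapting λ gives a polylogarithmic count without a stabilizing initial gain.

A bound like (21) for uncontrollable systems or singular $Q$ remains open, as does the effect of inexact evaluation.

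## Appendix

*Proof of Lemma 5:* Shift indices so that $i=0$. Write $\gamma=\gamma_0$, $\beta=\beta_0$, and $\mu=\lambda\gamma$, so that $1-\mu=\gamma(1-\lambda)/\beta$. Lemma 2 applies at every step with this fixed $\gamma$. Let $\Gamma_j$, $N_j$, $E_j$, $\mathcal L_j$, and $\mathcal M_j$ belong to the step from $P_j$.

Suppose that $\beta_J>\beta/(1+s)$. Since $\log\beta\ge1/\tau>s$, one has $\beta_J>1$ and $\gamma_J>1$. Moreover,

$$g:=\gamma-\gamma_J=\gamma\gamma_J(1-\lambda)\Big(\frac1{\beta_J}-\frac1\beta\Big)\le s\gamma(1-\mu). \tag{24}$$

It follows that

$$\frac{g}{\gamma-1}\le\frac{s\gamma}{\beta-1}\le\frac{s\beta}{\beta-1}\le s(1+\tau)\le\frac1{20}.$$

*1) Dual sequence.* Choose a real $x$ with $P_J[x]=1$ and $\mathcal R(P_J)[x]=\gamma_J$. Set $X_J=xx^{\mathrm T}$. For $j<J$, define $X_j\succeq0$ by

$$\langle X_j,Y\rangle=\langle X_{j+1},\mathcal M_j(Y)\rangle\quad\text{for all symmetric }Y.$$

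By (4), $\langle X_j,P_j\rangle\le1$. By (7),

$$\gamma_J-1=\langle X_J,E_J\rangle\le\langle X_j,E_j\rangle\le(\gamma-1)\langle X_j,P_j\rangle.$$

By (11), $\langle X_j,\Gamma_j\rangle$ is nondecreasing in $j$. Therefore

$$\frac{19}{20}\le\langle X_j,P_j\rangle\le1,\qquad\langle X_j,\Gamma_j\rangle\le g. \tag{25}$$

Rescale by

$$\tilde P_j=\beta^{-j}P_j,\qquad\tilde X_j=\beta^jX_j,\qquad\tilde A_j=A_{K_{j+1}}/\sqrt\gamma,\qquad\tilde{\mathcal L}_j=\mathcal L_j/\gamma.$$

Then $\Delta_j:=\tilde P_j-\tilde P_{j+1}=\beta^{-j-1}N_j\succeq0$ and $\tilde{\mathcal L}_j(\tilde P_j)\preceq\tilde P_j$. Equation (5) and the definition of $X_j$ give

$$\tilde P_{j+1}\succeq\tilde{\mathcal L}_j\big(\mu\tilde P_{j+1}+(1-\mu)\tilde P_j\big),\qquad\tilde X_j=\tilde A_j\big(\mu\tilde X_j+(1-\mu)\tilde X_{j+1}\big)\tilde A_j^{\mathrm T}. \tag{26}$$

In particular, $\tilde{\mathcal L}_j(\tilde P_{j+1})\preceq\tilde P_{j+1}$.

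*2) The decrements are small on the dual sequence.* Fix $j<J$ and put $q_t=\langle\tilde X_{j+1},\tilde{\mathcal L}_j^{t+1}(\Delta_j)\rangle$ for $t\ge0$. Then

$$\langle\tilde X_j,\Delta_j\rangle=(1-\mu)\sum_{t\ge0}\mu^tq_t.$$

By (12), (24), and (25), $q_0\le g/(\gamma(1-\mu))\le s$. By (10), $\mu\tilde{\mathcal L}_j(\Delta_j)\preceq\Delta_j$, so $\mu^tq_t\le s$ for all $t$. Also,

$$q_t\le\langle\tilde X_{j+1},\tilde{\mathcal L}_j(\tilde P_j)\rangle\le q_0+\langle\tilde X_{j+1},\tilde P_{j+1}\rangle\le2.$$

Use the first bound for $t<\lceil\log(1/s)/(1-\mu)\rceil$ and the second for the remaining $t$. This gives

$$\langle\tilde X_j,\Delta_j\rangle\le s\big(3+\log(1/s)\big)\le\theta:=\frac7{40\,\omega}, \tag{27}$$

because $3+\log(1/s)\le3+\log40+2\log\omega\le7\log(e\omega)$.

*3) The dual sequence moves slowly.* This step adapts the usual energy estimate for averaged nonexpansive maps to a changing norm. For symmetric $X$ and $P\succeq0$, define the seminorm

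$$\|X\|_P=\|P^{1/2}XP^{1/2}\|_F,\qquad\|X\|_P^2=\operatorname{tr}(XPXP).$$

It is nondecreasing in $P$, and $\|MXM^{\mathrm T}\|_P=\|X\|_{M^{\mathrm T}PM}$. Hence (26) gives

$$\|\tilde X_j\|^2_{\mu\tilde P_{j+1}+(1-\mu)\tilde P_j}\le\|\mu\tilde X_j+(1-\mu)\tilde X_{j+1}\|^2_{\tilde P_{j+1}}.$$

The expression $\operatorname{tr}(XPXP)$ is a quadratic form in each argument separately. Every quadratic form $f$ satisfies

$$f(\mu a+(1-\mu)b)=\mu f(a)+(1-\mu)f(b)-\mu(1-\mu)f(a-b).$$

Apply this identity to both sides, cancel $\mu\|\tilde X_j\|^2_{\tilde P_{j+1}}$, and divide by $1-\mu$. With $\xi_j=\|\tilde X_j-\tilde X_{j+1}\|_{\tilde P_{j+1}}$, the result is

$$\|\tilde X_j\|^2_{\tilde P_j}+\mu\xi_j^2\le\|\tilde X_{j+1}\|^2_{\tilde P_{j+1}}+\mu\|\tilde X_j\|^2_{\Delta_j}. \tag{28}$$

Since $\tilde X_j\succeq0$, (27) gives $\|\tilde X_j\|_{\Delta_j}\le\langle\tilde X_j,\Delta_j\rangle\le\theta$. Also, $\|\tilde X_J\|_{\tilde P_J}=1$. Summing (28) yields

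$$\sum_{j<J}\xi_j^2\le\frac1\mu+J\theta^2.$$

Divide the indices into $J/\tau$ consecutive blocks of length $\tau$. By averaging and the Cauchy–Schwarz inequality, some block $[a,a+\tau)$ satisfies

$$\Big(\sum_{j=a}^{a+\tau-1}\xi_j\Big)^2\le\tau^2\Big(\frac1{\mu J}+\theta^2\Big)\le\frac1{8n}+\frac{49}{1600n}<\frac1{4n}.$$

*4) Contradiction.* The sequence $\tilde P_j$ is nonincreasing, so the triangle inequality gives

$$\|\tilde X_a-\tilde X_{a+\tau}\|_{\tilde P_{a+\tau}}\le\frac1{2\sqrt n}.$$

Since $|\langle X,P\rangle|\le\sqrt n\,\|X\|_P$, (25) implies

$$\langle\tilde X_a,\tilde P_{a+\tau}\rangle\ge\frac{19}{20}-\frac12>\frac14.$$

On the other hand, (13), $P_a\succeq Q$, and the choice of $\tau$ give

$$P_{a+\tau}\preceq\beta^nDQ\preceq\tfrac14\beta^\tau P_a.$$

Thus $\tilde P_{a+\tau}\preceq\tilde P_a/4$, and (25) gives $\langle\tilde X_a,\tilde P_{a+\tau}\rangle\le1/4$. This contradiction proves the lemma. ■
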